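\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bS}{\overline{\mathcal S}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

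\title{Cutting-plane Policy Optimization and the Oracle Complexity\\ of Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy-based methods for a robust Markov decision process (MDP) see the model only through robust policy evaluation. We ask how many evaluations are needed when the effective horizon $H$ is long. For $(\mathbf s,\mathbf a)$-rectangular uncertainty with $n$ states and $m$ actions, we give a cutting-plane method that finds an $\epsilon$-optimal policy with $\cO(n^2m\log(mH/\epsilon))$ evaluations. This improves exponentially on the horizon dependence of robust policy iteration and robust policy mirror descent. A second method attains the same bound, up to logarithmic factors, for $\mathbf s$-rectangular uncertainty. We prove that every deterministic method needs $\Omega(n^2m/\log(nm))$ evaluations, provided that $n\gtrsim\log(nm)$ and $H$ exceeds a quasi-polynomial threshold. In this regime the deterministic oracle complexity of both classes is therefore $\widetilde\Theta(n^2m)$, whereas $n$ evaluations suffice without uncertainty. For $(\mathbf s,\mathbf a)$-rectangular uncertainty, randomization reduces the dependence on $m$ to $\log m$, which is optimal. All bounds count evaluations; we do not claim polynomial running time.
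\end{abstract}

\section{Introduction}

A robust MDP has a state space $\cS$ with $n$ elements, an action space $\cA$ with $m\ge2$ elements, a cost $c:\cS\times\cA\to[0,1]$, a discount factor $\gamma\in(0,1)$, and a set $\cP$ of transition kernels. Its effective horizon is $H=1/(1-\gamma)$. Let $V^\pi_\PP$ be the expected discounted cost of a stationary randomized policy $\pi$ under the kernel $\PP$. The aim is to minimize the robust value
\[
V^\pi(s)=\max_{\PP\in\cP}V^\pi_\PP(s)
\]
at all states at once. We write $\Delta_{\mathcal X}$ for the probability simplex over a finite set $\mathcal X$, and identify actions with the vertices of $\Delta_\cA$. Inequalities between vectors are coordinatewise.

\begin{definition}[Rectangular uncertainty]
The set $\cP$ is $\mathbf s$-rectangular if $\cP=\prod_s\cP_s$ for nonempty compact convex sets $\cP_s\subseteq(\Delta_\cS)^\cA$. It is $(\mathbf s,\mathbf a)$-rectangular if, in addition, $\cP_s=\prod_a\cP_{s,a}$ with $\cP_{s,a}\subseteq\Delta_\cS$.
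\end{definition}

For $p\in\Delta_\cA$ and $v\in\RR^\cS$, put
\begin{equation}\label{eq:T}
T_s(p,v)=\max_{\PP\in\cP_s}\sum_a p(a)\big[c(s,a)+\gamma\inner{\PP(\cdot|s,a)}{v}\big],
\qquad (T^\pi v)(s)=T_s(\pi(s),v),
\end{equation}
where $\pi(s)=\pi(\cdot|s)$. We use the following standard facts \cite{Iyengar,NEG,WKR}. The vector $V^\pi$ is the unique fixed point of $T^\pi$. There is a policy $\pi^*$ with $V^*:=V^{\pi^*}\le V^\pi$ for all $\pi$, and in the $(\mathbf s,\mathbf a)$-rectangular case we may and do take it deterministic. A policy is $\epsilon$-optimal if $V^\pi\le V^*+\epsilon\one$. Throughout, $0<\epsilon\le1$.

\begin{definition}[Evaluation oracle]
Given a policy $\pi$, the oracle returns the array
\[
Q^\pi(s,a)=c(s,a)+\gamma\inner{\PP_\pi(\cdot|s,a)}{V^\pi},
\]
where $\PP_\pi$ attains the maximum in $T^\pi V^\pi$ at every state. In the $(\mathbf s,\mathbf a)$-rectangular case it attains the maximum at every pair, so that $Q^\pi(s,a)=T_s(a,V^\pi)$. In both cases $V^\pi(s)=\inner{Q^\pi(s,\cdot)}{\pi(s)}$. A \emph{method} knows $(\cS,\cA,c,\gamma)$, learns about $\cP$ only by calling the oracle, and may compute freely between calls. A deterministic method may evaluate randomized policies.
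\end{definition}

This is the oracle on which Li, Lan and Zhao \cite{LLZ} base robust policy mirror descent. They compare $Q^\pi$ to a subgradient of a convex function, on account of their inequality
\begin{equation}\label{eq:LLZ}
\sum_{s'}d_s(s')\inner{Q^\pi(s',\cdot)}{\pi(s')-\pi^*(s')}\ \ge\ (1-\gamma)\big(V^\pi(s)-V^*(s)\big).
\end{equation}
Here $d_s$ is the discounted visitation measure of $\pi^*$ under $\PP_\pi$, started at $s$.

In convex optimization, subgradients also drive cutting-plane methods. These pay polynomially for the dimension but only logarithmically for the conditioning, and they are optimal at high accuracy \cite{NY}. So it is natural to ask: \emph{does $Q^\pi$ support a cutting-plane method, and how many evaluations does the best method need?} Inequality \eqref{eq:LLZ} does not supply a halfspace containing $\pi^*$, because its weights are unknown and change with $\pi$. Without uncertainty, the question has a short answer.

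\begin{example}[Without uncertainty, $n$ evaluations suffice]\label{ex:nominal}
Let $\cP=\{\PP\}$ with $\PP$ unknown. After evaluating $\pi_1,\dots,\pi_k$, choose any kernel $\widehat\PP$ with $Q^{\pi_i}=c+\gamma\widehat\PP V^{\pi_i}$ for all $i$, and let $\pi$ be optimal for $\widehat\PP$. Suppose that $V^\pi$ lies in the span of the $V^{\pi_i}$. Then $\widehat\PP V^\pi=\PP V^\pi$, so $V^\pi$ is also the value of $\pi$ under $\widehat\PP$. It therefore solves the optimality equation for $\widehat\PP$, hence for $\PP$, and $\pi$ is optimal. Otherwise evaluating $\pi$ enlarges the span, which can happen only $n$ times.
\end{example}

In a robust MDP the unknowns are convex sets, and no fixed number of answers determines them.

\medskip
\noindent{\bf Related Literature.}
Robust policy iteration converges at rate $\gamma$, so it uses $\cO(H\log(H/\epsilon))$ evaluations \cite{Iyengar}. The bound for robust policy mirror descent \cite{LLZ} is also linear in $H$, and contains a distribution mismatch coefficient. Mirror descent for $\mathbf s$-rectangular sets is analyzed in \cite{WXHP}. Action elimination \cite{Ye,HMZ} gives exact solutions, and Asadi et al.\ \cite{ACMS} obtain a bound of $\cO(nmH\log H)$ oracle calls in the $(\mathbf s,\mathbf a)$-rectangular case. Randomized strategy improvement for turn-based games avoids $H$, at a cost subexponential in $n$ \cite{Ludwig,Halman}. We know of no earlier bound for this oracle that is polynomial in $n$, $m$ and $\log H$.

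The closest work to our upper bounds is by Chen, Li and Yannakakis \cite{CLY}. They find an $\epsilon$-fixed point of an $\ell_\infty$-contraction on $[0,1]^n$ with $\cO(n^2\log(1/\epsilon))$ queries, by querying balanced points of a shrinking candidate set. See \cite{HLSW} for a formulation through centerpoints. Quasi-polynomial running times followed \cite{OpenAI,SF}, and a polynomial-time algorithm has been announced (see \cite[Section 3.6]{Nested}). These algorithms apply the operator at vectors of their choice. Our oracle reveals the Bellman operator only at $V^\pi$, a vector that the method neither chooses nor knows in advance.

The closest lower bound is that of Schurr and Szab\'o \cite{SS}: deterministic algorithms need $\Omega(n^2/\log n)$ queries to find the sink of an acyclic unique sink orientation of the $n$-cube. Like theirs, our adversary works in phases that each use up logarithmically many coordinates. Their oracle reveals only the improving directions at vertices of an abstract cube. Ours must report exact values of an actual robust MDP, at arbitrary randomized policies.

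\medskip
This paper makes three contributions.

First, we give cutting-plane methods that use $\widetilde\cO(n^2m)$ evaluations, where $\widetilde\cO$ hides powers of $\log(nmH/\epsilon)$. Theorem~\ref{thm:sa} treats $(\mathbf s,\mathbf a)$-rectangular sets and Theorem~\ref{thm:s} treats $\mathbf s$-rectangular sets. Both tolerate evaluation errors of order $\epsilon/H$. Up to logarithmic factors, they improve on the bounds above once $H$ exceeds $n^2m$.

Second, we prove a lower bound of $\Omega(n^2m/\log(nm))$ for all deterministic methods (Theorem~\ref{thm:lb}). Both methods are thus optimal for long horizons, up to logarithmic factors. Compared with Example~\ref{ex:nominal}, robustness costs a factor of about $nm$.

Third, we show that for $(\mathbf s,\mathbf a)$-rectangular sets, randomization changes the optimal dependence on the number of actions from $m$ to $\log m$ (Theorems~\ref{thm:rand} and~\ref{thm:randlb}).

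Section~\ref{sec:structure} develops the geometry behind the cuts. Section~\ref{sec:det} presents the deterministic methods and Section~\ref{sec:rand} the randomized one. Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:end} lists what remains open.

\section{Structural Properties of Robust Policy Evaluation}\label{sec:structure}

The operator $T^\pi$ is monotone and satisfies $T^\pi(v+t\one)=T^\pi v+\gamma t\one$. Iterating it from $v+Ht\one$ shows that, for every real $t$,
\begin{equation}\label{eq:compare}
T^\pi v\le v+t\one\quad\Longrightarrow\quad V^\pi\le v+Ht\one,
\end{equation}
and likewise with both inequalities reversed.

In this section and the next we allow an inexact answer $\widehat Q$ with $\|\widehat Q-Q^\pi\|_\infty\le\zeta$, and put $\widehat V(s)=\inner{\widehat Q(s,\cdot)}{\pi(s)}$. We fix
\begin{equation}\label{eq:param}
\tau=\frac{\epsilon}{6H},\qquad \lambda=\frac{\tau}{2H}=\frac{\epsilon}{12H^2},\qquad\text{and assume}\qquad 0\le\zeta\le\frac{\epsilon}{13H}.
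\end{equation}
In particular, $2\zeta<\tau$.

\subsection{Sectors and Cuts}

Let $\bS=\cS\cup\{0\}$, and extend every vector in $\RR^\cS$ by the value zero at the new coordinate $0$. The \emph{sectors} with apex $x\in\RR^{\bS}$ are
\[
C_s(x)=\Big\{y\in\RR^\cS:\ x(s)-y(s)=\max_{t\in\bS}\big(x(t)-y(t)\big)\Big\},\qquad s\in\bS.
\]
They cover $\RR^\cS$ and overlap only in null sets. For $v\in\RR^\cS$ we have $C_0(v)=\{y:y\ge v\}$.

Our first lemma replaces the unknown weights in \eqref{eq:LLZ} by a single state, which is determined by a guess $y$ for the optimal value.

\begin{lemma}\label{lem:cut}
Let $\widehat Q$ be the answer for $\pi$. If $s\in\cS$ and $y\in C_s(\widehat V)$, then
\[
\inner{\widehat Q(s,\cdot)}{p-\pi(s)}\le T_s(p,y)-y(s)+2\zeta\qquad\text{for all }p\in\Delta_\cA.
\]
\end{lemma}

\begin{proof}
Let $d=\widehat V(s)-y(s)$. Then $d\ge0$ and $y\ge V^\pi-(d+\zeta)\one$. Using the kernel $\PP_\pi$ in \eqref{eq:T} gives
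\[
T_s(p,y)\ge\inner{Q^\pi(s,\cdot)}{p}-\gamma(d+\zeta)\ge\inner{\widehat Q(s,\cdot)}{p}-d-2\zeta.
\]
Now substitute $d=\inner{\widehat Q(s,\cdot)}{\pi(s)}-y(s)$.
\end{proof}

A method cannot choose the apex $\widehat V$. Part (a) of the next lemma shows that it does not have to. Part (b) is the version for measures of a known fact about tropical medians \cite[Theorem 15]{CJ}.

\begin{lemma}\label{lem:sector}
\begin{enumerate}
\item[(a)] If $s$ maximizes $v-x$ over $\bS$, then $C_s(x)\subseteq C_s(v)$.
\item[(b)] If $\nu$ is an absolutely continuous probability measure on $\RR^\cS$ with bounded support, then some $x$ satisfies $\nu(C_s(x))=1/(n+1)$ for all $s\in\bS$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a coordinate that maximizes both $v-x$ and $x-y$ maximizes their sum. For (b), consider the convex function
\[
x\longmapsto\int\Big[\max_{t\in\bS}\big(x(t)-y(t)\big)-\frac1{n+1}\sum_{t\in\bS}\big(x(t)-y(t)\big)\Big]\,d\nu(y),\qquad x\in\RR^\cS.
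\]
The integrand is at least $\|x-y\|_\infty/(n+1)$, so a minimizer exists. Ties have measure zero, so the function is differentiable, with partial derivatives $\nu(C_s(x))-1/(n+1)$ for $s\in\cS$. These vanish at a minimizer, and the remaining mass lies in $C_0(x)$.
\end{proof}

\subsection{Certificates of Near-optimality}

We search for the optimal value in the box $\cB=[0,2H]^\cS$. The target is the cube
\[
\cG=V^*+\tfrac\epsilon2\one+[0,\tau]^\cS\subseteq\cB,
\]
which occupies a fraction $\lambda^n$ of $\cB$. Volumes in $\cB$ and in $\Delta_\cA$ are normalized to have total mass one.

\begin{lemma}\label{lem:cert}
Let $y\in\cG$ and $s\in\cS$. Then
\begin{enumerate}
\item[(a)] $T_s(\pi^*(s),y)\le y(s)-2\tau$;
\item[(b)] the set $\Gamma_s(y)=\{p\in\Delta_\cA:T_s(p,y)\le y(s)-\tau\}$ has volume at least $\lambda^{m-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(1-\gamma)\epsilon/2=3\tau$, we have $T^{\pi^*}y\le V^*+\gamma(\epsilon/2+\tau)\one\le y-2\tau\one$. This is (a). For $v=y$, each bracket in \eqref{eq:T} lies in $[0,2H]$. Hence every $p\in(1-\lambda)\pi^*(s)+\lambda\Delta_\cA$ satisfies $T_s(p,y)\le T_s(\pi^*(s),y)+2H\lambda\le y(s)-\tau$, which gives (b).
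\end{proof}

Our methods combine the evaluated policies by policy switching \cite{CGC}. Given finitely many policies $\pi_k$ with answers $\widehat V_k$, their \emph{switching policy} is $\bar\pi(s)=\pi_{k(s)}(s)$, where $k(s)$ minimizes $\widehat V_k(s)$.

\begin{lemma}\label{lem:switch}
We have $V^{\bar\pi}\le V^{\pi_k}+2H\zeta\one$ for every $k$. If $\cG$ meets $C_0(\widehat V_k)$ for some $k$, then $\bar\pi$ is $\epsilon$-optimal.
\end{lemma}

\begin{proof}
Let $W=\min_kV^{\pi_k}$ coordinatewise. Monotonicity gives $(T^{\bar\pi}W)(s)\le V^{\pi_{k(s)}}(s)\le W(s)+2\zeta$, so \eqref{eq:compare} yields the first claim. If $\widehat V_k\le y\in\cG$, then every coordinate of $V^{\bar\pi}-V^*$ is at most $\epsilon/2+\tau+\zeta+2H\zeta\le(\frac12+\frac16+\frac3{13})\epsilon<\epsilon$.
\end{proof}

\section{Robust Policy Centerpoint Methods}\label{sec:det}

\subsection{Convergence with \texorpdfstring{$(\mathbf s,\mathbf a)$}{(s,a)}-Rectangular Uncertainty}

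Algorithm~\ref{alg:sa} keeps a set of pairs $(y,\pi')$, each consisting of a guess for the optimal value and a guess for the optimal policy. Let $\mu$ be the uniform probability measure on $\cB\times\cA^\cS$. The method evaluates only deterministic policies, and uses only their state values.

\begin{algorithm}[ht]
\caption{The robust policy centerpoint (RPC) method}\label{alg:sa}
\begin{algorithmic}
\STATE Set $X=\cB\times\cA^\cS$.
\WHILE{$\mu(X)\ge(\lambda/m)^n$}
\STATE Choose $x$ so that each set $X_s=\{(y,\pi')\in X:y\in C_s(x)\}$, $s\in\bS$, has measure $\mu(X)/(n+1)$.
\STATE For each $s\in\cS$, let $\pi(s)$ be an action $a$ that maximizes $\mu\{(y,\pi')\in X_s:\pi'(s)=a\}$.
\STATE Evaluate $\pi$ and obtain $\widehat V$.
\STATE Delete all $(y,\pi')$ such that $y\in C_0(\widehat V)$, or such that $y\in C_s(\widehat V)$ and $\pi'(s)=\pi(s)$ for some $s\in\cS$.
\ENDWHILE
\STATE Return the switching policy of the evaluated policies.
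\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sa}
Let $\cP$ be $(\mathbf s,\mathbf a)$-rectangular, and assume \eqref{eq:param}. Then RPC returns a deterministic $\epsilon$-optimal policy after at most
\[
n(n+1)\,m\log\frac{12mH^2}{\epsilon}+1
\]
evaluations.
\end{theorem}

\begin{proof}
The apex $x$ exists by Lemma~\ref{lem:sector}(b), applied to the distribution of $y$ on $X$. Let $s$ maximize $\widehat V-x$ over $\bS$, so that $C_s(x)\subseteq C_s(\widehat V)$. If $s=0$, all of $X_0$ is deleted. If $s\in\cS$, the choice of $\pi(s)$ ensures that at least a fraction $1/m$ of $X_s$ is deleted. Whatever the answer, $\mu(X)$ is multiplied by at most $1-\frac1{(n+1)m}$. The bound on the number of evaluations follows.

The set $\cG\times\{\pi^*\}$ has measure $(\lambda/m)^n$, so some pair $(y,\pi^*)$ with $y\in\cG$ is eventually deleted. Suppose that in this iteration $y\in C_s(\widehat V)$ and $\pi^*(s)=\pi(s)$ for some $s\in\cS$. Lemmas~\ref{lem:cut} and~\ref{lem:cert}(a) would then give $0\le-2\tau+2\zeta$, which is false. Hence $y\in C_0(\widehat V)$, and Lemma~\ref{lem:switch} applies.
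\end{proof}

The action elimination argument of \cite{Ye,HMZ} removes the dependence on $\epsilon$.

\begin{corollary}\label{cor:exact}
If $\cP$ is $(\mathbf s,\mathbf a)$-rectangular, then $\cO(n^3m^2\log(mH))$ exact evaluations suffice to find an optimal policy.
\end{corollary}

\begin{proof}
Evaluate a deterministic policy $\pi$. Put $r=\max_{s,a}(V^\pi(s)-Q^\pi(s,a))$ and $g=\|V^\pi-V^*\|_\infty$. Then $r\le g$ because $Q^\pi(s,a)\ge V^*(s)$, and $g\le Hr$ by \eqref{eq:compare}. Stop if $r=0$. Otherwise run RPC with $\epsilon=r/(2H)$ on the box $V^\pi+[-Hr,Hr]^\cS$. The cube $\cG$ occupies a fraction $(24H^3)^{-n}$ of this box, so the proof of Theorem~\ref{thm:sa} applies with $(24H^3)^{-1}$ in place of $\lambda$. After $\cO(n^2m\log(mH))$ evaluations we obtain a policy with gap below $g/H$. Repeat from that policy.

At a state $s$ with $V^\pi(s)-V^*(s)=g$, we have $T_s(\pi(s),V^*)\ge V^\pi(s)-\gamma g=V^*(s)+g/H$. Every policy that plays $\pi(s)$ at $s$ therefore has gap at least $g/H$, and no later run starts from such a policy. So there are at most $nm$ runs.
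\end{proof}

\subsection{Convergence with \texorpdfstring{$\mathbf s$}{s}-Rectangular Uncertainty}

Optimal policies may now be randomized. We therefore run one center-of-gravity method \cite{NY} on $\Delta_\cA$ for each state $s$, whose task is to rule out the sector $C_s(x)$. Its cuts remain valid when this sector shrinks, but it must restart when the sector grows. Recentering $x$ after each deleted sector could restart all $n$ of them, and cost an extra factor $n$. We instead raise only a few coordinates of $x$ at a time. The graded thresholds used for this are borrowed from the sparse tables of Itai, Konheim and Rodeh \cite{IKR}.

The method keeps a set $Y\subseteq\cB$ and works in epochs. If $Y$ has volume $\omega$ when an epoch starts, the epoch ends as soon as $\vol(Y)\le\omega/2$. During the epoch, the \emph{load} of a sector is
\[
\mu_s(x)=\frac{n+1}{\omega}\vol\big(Y\cap C_s(x)\big).
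\]
For $\rho\le1/2$, \emph{filling to level $\rho$} replaces $x$ by a minimizer $x'$ of
\begin{equation}\label{eq:fill}
\frac{n+1}{\omega}\int_Y\max_{t\in\bS}\big(x'(t)-y(t)\big)\,d\!\vol(y)-\rho\sum_{t\in\bS}x'(t)\qquad\text{subject to }x'\ge x.
\end{equation}
A minimizer exists, because $\vol(Y)>\omega/2$ makes the objective coercive on the feasible set. The partial derivatives are $\mu_s(x')-\rho$. The optimality conditions and the definition of a sector give
\begin{equation}\label{eq:kkt}
\begin{aligned}
x'(s)>x(s)&\ \Longrightarrow\ \mu_s(x')=\rho,\\
x'(s)=x(s)&\ \Longrightarrow\ C_s(x')\subseteq C_s(x)\ \text{ and }\ \rho\le\mu_s(x')\le\mu_s(x).
\end{aligned}
\end{equation}
Put $J=\lceil\log_2(n+1)\rceil$ and $\rho_j=\frac14+\frac j{4J}$. To \emph{rebalance}, fill successively to the levels $\rho_0,\rho_1,\dots$, and let $I_j$ be the set of coordinates raised at level $\rho_j$. Stop at the first $j\ge1$ with $|I_j|\le2|I_{j-1}|$.

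\begin{lemma}\label{lem:rebalance}
Suppose that some sector has load zero. Then rebalancing stops at some $j\le J$ and leaves all loads at least $1/4$. If it raises $i$ coordinates in total, it decreases
\[
\Psi=\sum_{s\in\bS}\big(\tfrac12-\mu_s(x)\big)_+^2
\]
by at least $i/(32J^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, filling raises every coordinate whose load is below the level. Thus $\emptyset\ne I_0\subseteq I_1\subseteq\cdots$. These sets cannot more than double $J$ times in a row, so the procedure stops at some $j\le J$. At that point $i=|I_j|$, and all loads are at least $\rho_j$.

Let $\psi(t)=(\frac12-t)_+^2$. For a level $\rho\le\frac12$, put $\chi(t)=\psi(t)-\psi(\rho)-\psi'(\rho)(t-\rho)$. This function equals $(\rho-t)^2$ for $t\le\rho$ and is nondecreasing for $t\ge\rho$. Filling preserves the total load, so it changes $\Psi$ and $\sum_s\chi(\mu_s)$ by the same amount. By \eqref{eq:kkt}, no term $\chi(\mu_s)$ increases. In the last filling, each term with $s\in I_{j-1}$ falls from $(4J)^{-2}$ to zero, and there are at least $i/2$ such terms.
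\end{proof}

\begin{algorithm}[ht]
\caption{The lazy RPC method}\label{alg:s}
\begin{algorithmic}
\STATE Set $Y=\cB$.
\WHILE{$\vol(Y)\ge\lambda^n$}
\STATE Set $\omega=\vol(Y)$, choose $x$ with all loads equal to $1$, and set $K_s=\Delta_\cA$ for all $s\in\cS$.
\WHILE{$\vol(Y)>\omega/2$}
\STATE Evaluate the policy $\pi$ that plays the centroid of $K_t$ at each state $t$. Let $s$ maximize $\widehat V-x$ over $\bS$.
\STATE If $s\in\cS$, replace $K_s$ by $\{p\in K_s:\inner{\widehat Q(s,\cdot)}{p-\pi(s)}<0\}$.
\IF{$s=0$ or $\vol(K_s)<\lambda^{m-1}$}
\STATE Delete $C_s(x)$ from $Y$.
\STATE If $\vol(Y)>\omega/2$, rebalance, and reset $K_t=\Delta_\cA$ for every raised coordinate $t\in\cS$.
\ENDIF
\ENDWHILE
\ENDWHILE
\STATE Return the switching policy of the evaluated policies.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:s}
Let $\cP$ be $\mathbf s$-rectangular, and assume \eqref{eq:param}. Then Algorithm~\ref{alg:s} returns an $\epsilon$-optimal policy after
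\[
\cO\big(n^2m\,\log^2(2n)\,\log^2(2H/\epsilon)\big)
\]
evaluations.
\end{theorem}

\begin{proof}
A deleted sector has load zero, so its coordinate is raised unless the epoch ends. Hence every $K_t$ has volume at least $\lambda^{m-1}$ when its centroid is needed.

Consider one epoch. Each deletion removes load at least $1/4$, so there are at most $2(n+1)$ deletions. The potential $\Psi$ starts at zero, and each deletion increases it by at most $1/4$. By Lemma~\ref{lem:rebalance}, there are at most $16J^2(n+1)$ resets. Gr\"unbaum's theorem \cite{Grunbaum} states that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume. So $K_s$ is cut $\cO(m\log(1/\lambda))$ times between resets; a constant $\widehat Q(s,\cdot)$ empties it at once. Every evaluation causes a cut or a deletion. An epoch therefore uses $\cO(nJ^2m\log(1/\lambda))$ evaluations, and there are at most $n\log_2(1/\lambda)+1$ epochs.

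For correctness, we claim that
\[
\Gamma_s(y)\subseteq K_s\qquad\text{whenever } s\in\cS\text{ and }y\in\cG\cap C_s(x).
\]
This is trivial after a reset. It survives rebalancing, because sectors of unraised coordinates can only shrink. When $K_s$ is cut, we have $C_s(x)\subseteq C_s(\widehat V)$. Lemma~\ref{lem:cut} then gives $\inner{\widehat Q(s,\cdot)}{p-\pi(s)}\le-\tau+2\zeta<0$ for all $p\in\Gamma_s(y)$, which proves the claim.

By the claim and Lemma~\ref{lem:cert}(b), a deletion with $s\in\cS$ removes no point of $\cG$. Since the method ends with $\vol(Y)<\vol(\cG)$, some point of $\cG$ lies in a deleted sector $C_0(x)\subseteq C_0(\widehat V)$. Lemma~\ref{lem:switch} completes the proof.
\end{proof}

Neither theorem involves a mismatch coefficient or the shape of the sets $\cP_s$.

\section{Randomized Robust Policy Centerpoint Method}\label{sec:rand}

From now on $\cP$ is $(\mathbf s,\mathbf a)$-rectangular and answers are exact. One answer $Q^\pi$ then tests all actions against $\pi$. This allows us to combine RPC with Clarkson's reweighting scheme for linear programming \cite{Clarkson}. Let $r$ be the least positive integer with $r^n\mathrm e^{-(r-1)/2}\le1/2$, so that $r=\cO(n\log(2n))$.

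\begin{algorithm}[ht]
\caption{The randomized RPC method}\label{alg:rand}
\begin{algorithmic}
\STATE Set $w(s,a)=1$ for all pairs $(s,a)$.
\REPEAT
\STATE At each state $s$, draw $r$ actions independently with probabilities proportional to $w(s,\cdot)$.
\STATE Run RPC with accuracy $\epsilon/H$ on the MDP restricted to the drawn actions, and evaluate its output $\pi$.
\STATE Let $B_s=\{a\in\cA:Q^\pi(s,a)<V^\pi(s)-\epsilon/H\}$ and $b_s=\sum_{a\in B_s}w(s,a)/\sum_aw(s,a)$.
\STATE If $\sum_sb_s\le1/2$, call the round successful and double $w(s,a)$ for all $s$ and $a\in B_s$.
\UNTIL{$\lceil6n\log m\rceil$ rounds have been successful}
\STATE Return the switching policy of the evaluated policies.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rand}
The output of Algorithm~\ref{alg:rand} is always $\epsilon$-optimal. The expected number of evaluations is
\[
\cO\big(n^4\log(2n)\,\log m\,\log(2nH/\epsilon)\big).
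\]
\end{theorem}

\begin{proof}
Let $V^R$ be the optimal value of the restricted MDP. Every drawn action $a$ satisfies
\[
Q^\pi(s,a)\ge T_s(a,V^R)\ge V^R(s)\ge V^\pi(s)-\epsilon/H,
\]
so it lies outside $B_s$. Now fix one of the $r^n$ ways of selecting one draw per state, and condition on the selected draws. They determine a policy and its sets $B_s$. If $\sum_sb_s>1/2$, the other draws avoid these sets with probability $\prod_s(1-b_s)^{r-1}\le\mathrm e^{-(r-1)/2}$. By a union bound, each round is successful with probability at least $1/2$, given the past. A round costs $\cO(n^2r\log(rH/\epsilon))$ evaluations by Theorem~\ref{thm:sa}. This proves the bound on the expectation.

If $\pi$ is not $\epsilon$-optimal, then $\pi^*(s)\in B_s$ for some $s$, by \eqref{eq:compare}. Suppose that this happens in each of $k$ successful rounds. Each of them increases $\sum_s\log w(s,\pi^*(s))$ by at least $\log2$, and increases $\sum_s\log\sum_aw(s,a)$ by at most $1/2$. Hence $k\log2\le n\log m+k/2$, which gives $k<6n\log m$. So some evaluated policy is $\epsilon$-optimal, and by Lemma~\ref{lem:switch} the output is too.
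\end{proof}

\section{Lower Bounds on the Oracle Complexity}\label{sec:lb}

\subsection{Instances Built from Affine Pieces}

Let $\cS^\circ$ be a set of $n-2$ \emph{ordinary} states, put $\beta=\gamma^2$, and fix a scale $L>0$. A \emph{piece} is a function $\varphi(u)=b+\inner pu$ on $\RR^{\cS^\circ}$ with $p\ge0$, $\|p\|_1\le1$ and $|b|\le L$. Assign a nonempty finite set of pieces to each pair $(s,a)\in\cS^\circ\times\cA$, and let $F_{s,a}$ be their maximum. For a policy $\pi$, let $u^\pi$ be the unique solution of
\begin{equation}\label{eq:u}
u(s)=\beta\sum_a\pi(a|s)F_{s,a}(u),\qquad s\in\cS^\circ.
\end{equation}

\begin{lemma}\label{lem:realize}
There is an $(\mathbf s,\mathbf a)$-rectangular robust MDP with $n$ states in which, for all $\pi$ and all ordinary $s$,
\[
V^\pi(s)=\frac H2+\frac{u^\pi(s)}{4L},\qquad Q^\pi(s,a)=\frac H2+\frac{\beta F_{s,a}(u^\pi)}{4L}.
\]
Its sets $\cP_{s,a}$ are polytopes, and its costs do not depend on the pieces.
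\end{lemma}

\begin{proof}
Give the ordinary states cost $1/2$, and add absorbing states $s_-$ and $s_+$ with costs $0$ and $1$. To a piece $\varphi$ associate the distribution $\PP_\varphi$ that equals $\gamma p$ on $\cS^\circ$ and satisfies $\PP_\varphi(s_+)-\PP_\varphi(s_-)=\gamma b/(2LH)$. It exists because the mass left for $s_\pm$ is at least $1/H$. If $v=H/2+u/(4L)$ on $\cS^\circ$, with $v(s_-)=0$ and $v(s_+)=H$, then
\[
\frac12+\gamma\inner{\PP_\varphi}{v}=\frac H2+\frac{\beta\varphi(u)}{4L}.
\]
Let $\cP_{s,a}$ be the convex hull of the $\PP_\varphi$ over the pieces of $(s,a)$. The equation $T^\pi v=v$ becomes \eqref{eq:u}.
\end{proof}

The right side of \eqref{eq:u} is a monotone contraction, which gives two facts.
\begin{itemize}
\item[(F1)] Adding a piece $\varphi$ to $(s,a)$ changes neither $u^\pi$ nor $Q^\pi$ if $\varphi(u^\pi)\le F_{s,a}(u^\pi)$.
\item[(F2)] If $\pi$ is deterministic, $y\ge0$, and $F_{s,\pi(s)}(y)\le y(s)$ for all $s$, then $u^\pi\le y$.
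\end{itemize}

\subsection{Deterministic Methods}

\begin{theorem}\label{thm:lb}
There is an absolute constant $C$ with the following property. Suppose that
\[
n\ge C\log(nm)\qquad\text{and}\qquad H\ge(nm)^{C(1+\log_mn)}.
\]
For every deterministic method that makes fewer than $n^2m/(C\log(nm))$ evaluations, there is an $(\mathbf s,\mathbf a)$-rectangular instance with polytopes $\cP_{s,a}$ on which its output $\pi$ satisfies $V^\pi(s)-V^*(s)\ge1/24$ at all but two states.
\end{theorem}

The threshold for $H$ is polynomial in $nm$ when $m\ge n^{\Omega(1)}$, and its logarithm is always $\cO(\log m+\log^2n)$.

The adversary works in phases. In each phase it arranges a quarter of the states in a tree, and forces the method to try $\Omega(nm)$ exits of the tree one at a time. Only the path to the last exit is then retired, so the other states can serve again. The difficulty is that a piece is a global affine function. By inflating some values on purpose, the method might detect the pieces of a future phase. To prevent this, the pieces of each tree depend on the average value over a hidden half of a small pool of states. Until that half is revealed, they are dominated by a piece that depends on the whole pool.

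\medskip\noindent{\bf Parameters.}
Put
\begin{gather*}
\kappa=2\lceil18\log(n^2m)\rceil,\quad P=\lfloor n/(8\kappa)\rfloor,\quad N=\lfloor n/4\rfloor,\quad R=N(m-1),\quad D=\lfloor\log_mN\rfloor+2,\\
\ell_q=12(2P+1-q),\quad L=\ell_1=24P,\quad \alpha=\frac1{PL},\quad \delta=(1-\beta)L,\quad \eta=(4m/\alpha)^D\delta.
\end{gather*}
Since $1-\beta\le2/H$, the hypotheses with $C$ large ensure that $P\ge1$ and $(R+1)\eta\le1$. It follows that $\delta\le\min\{\eta,1/3\}$ and $\beta\ge1/2$. We will repeatedly use
\begin{equation}\label{eq:beta}
\beta t\ge t-\delta\qquad\text{for all }t\le L.
\end{equation}

\noindent{\bf The initial instance.}
For each $q=1,\dots,P$ there is a \emph{root} $h_q$ and a \emph{pool} $\cZ_q$ of $\kappa$ states. The remaining ordinary states, at least $n/2$ of them, are \emph{work states}. Roots and work states are called \emph{core states}.

At a state of $\cZ_q$, action $1$ has the piece $u(h_q)$, and every other action has the piece $u(h_q)-6$. Every action of every core state has the \emph{guards}
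\[
g_q(u)=\frac1\kappa\sum_{t\in\cZ_q}u(t)+2\quad(1\le q\le P),\qquad\qquad u(t)-1\quad(t\text{ a core state}).
\]
The adversary only adds pieces, and answers each query according to the current instance. We call the vector $u^\pi$ at that moment the \emph{response}.

\medskip\noindent{\bf Phase $q$.}
There are $P$ phases of $R$ queries each. At the start of phase $q$, choose $\cM_q\subseteq\cZ_q$ of size $\kappa/2$ such that
\begin{equation}\label{eq:hide}
w_q(u):=\frac2\kappa\sum_{t\in\cM_q}u(t)\ \le\ g_q(u)-1\qquad\text{for every earlier response }u.
\end{equation}
Such a set exists. The states of $\cZ_q$ still have only their initial pieces, so in each response their values lie in an interval of length $6$. Hoeffding's inequality for sampling without replacement \cite{Hoeffding} shows that the mean over a random half exceeds the overall mean by more than $1$ with probability at most $\mathrm e^{-\kappa/36}\le1/(n^2m)$. There are fewer than $n^2m$ earlier responses.

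Next arrange $h_q$ and $N-1$ unretired work states in an $m$-ary tree with root $h_q$, filled level by level. The tree has at most $D$ levels. Of its $Nm$ state--action pairs, $N-1$ are \emph{edges} leading to a child, and the other $R+1$ are \emph{exits}. Add
\begin{enumerate}
\item[(i)] the constant piece $\ell_q$ to every action other than $1$ at every state of $\cM_q$;
\item[(ii)] the piece $w_q(u)$ to every action at every state of the tree;
\item[(iii)] the piece $(1-\alpha)w_q(u)+\alpha u(t)$ to every edge, where $t$ is its child.
\end{enumerate}
On the $j$th query $\pi$ of the phase, start at $h_q$ and follow a most likely action of $\pi$ until an exit is reached. \emph{Mark} this exit, and before answering add to it
\begin{enumerate}
\item[(iv)] the piece $(1-\alpha)w_q(u)+\alpha\theta_j$, where $\theta_j=\ell_q-(j-1)\eta$.
\end{enumerate}
After $R$ queries, some exit has not been marked in this phase. \emph{Retire} the states on the path from $h_q$ to this exit, and let $\pi^\circ$ take the actions along the path. At most $PD\le P\kappa\le n/8$ work states are ever retired, so every phase has enough of them.

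\begin{lemma}\label{lem:high}
The $j$th response $u$ of phase $q$ satisfies $w_q(u)\ge\theta_{j+1}$. Moreover, $u\ge\ell_q-6$ on the core states and $u\ge\ell_q-12$ on all ordinary states.
\end{lemma}

\begin{proof}
Write $w=w_q(u)$. By (i), every state of $\cM_q$ has value at least $\beta\min\{u(h_q),\ell_q\}$. Thus $w\ge\min\{u(h_q),\ell_q\}-\delta$. If $w\ge\ell_q-\delta$, the first claim holds. Otherwise $w\le L$ and $u(h_q)\le w+\delta$.

In that case let $h_q=s_1,\dots,s_d$ be the path followed for this query. Put $z_i=u(s_i)-w$ for $i\le d$, and $z_{d+1}=\theta_j-w$. By (ii), every action at $s_i$ has $F_{s_i,a}(u)\ge w$. The action followed has probability at least $1/m$, and by (iii) or (iv) it also has $F_{s_i,a}(u)\ge w+\alpha z_{i+1}$. So \eqref{eq:u} and \eqref{eq:beta} give
\[
z_i\ge-\delta+\frac{\alpha}{2m}(z_{i+1})_+ .
\]
Since $z_1\le\delta$, induction gives $z_i\le(4m/\alpha)^{i-1}\delta$. In particular $z_{d+1}\le\eta$, which is the first claim.

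By (ii) and \eqref{eq:beta}, it follows that $u(h_q)\ge\ell_q-R\eta-\delta\ge\ell_q-1$. The states of $\cZ_q$ then have values at least $\ell_q-7-\delta$, so $g_q(u)\ge\ell_q-5-\delta$. Hence all core states have values at least $\ell_q-5-2\delta$, and the states of all pools have values at least $\ell_q-11-3\delta$.
\end{proof}

\begin{lemma}\label{lem:consistent}
Every answer given by the adversary is correct for the final instance.
\end{lemma}

\begin{proof}
We check (F1) for each piece added in phase $q$ and each earlier response $u$.

Suppose first that $u$ comes from an earlier phase. Lemma~\ref{lem:high} gives $u\ge\ell_q$ everywhere and $u(h_q)-6\ge\ell_q$. The latter inequality handles (i). For a core pair, let $F=F_{s,a}(u)$. The guards and \eqref{eq:hide} give $w_q(u)\le F-1$ and $u(t)\le F+1$ for every core state $t$. Also $\theta_j\le\ell_q\le w_q(u)$. Since $\alpha\le1/2$, the pieces (ii), (iii) and (iv) are all at most $F$ at $u$.

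Now suppose that $u$ is the $i$th response of phase $q$. The only later pieces of this phase are of type (iv), with $j>i$. Lemma~\ref{lem:high} gives $\theta_j\le\theta_{i+1}\le w_q(u)$, so at $u$ they are dominated by (ii).
\end{proof}

\begin{lemma}\label{lem:low}
In the final instance, $\pi^\circ$ extends to a deterministic policy with $u^{\pi^\circ}\le8$.
\end{lemma}

\begin{proof}
Let $\pi^\circ$ take action $1$ on each $\cM_q$, action $2$ on each $\cZ_q\setminus\cM_q$, and any action at the work states that were never retired. Put $y_q=6+q/P$, and define
\[
y(s)=\begin{cases}
y_q&\text{if $s$ was retired in phase $q$, or $s\in\cM_q$},\\
y_q-6&\text{if }s\in\cZ_q\setminus\cM_q,\\
y_{P+1}&\text{if $s$ is a work state that was never retired}.
\end{cases}
\]
Then $0\le y\le8$. We verify the condition of (F2). It holds with equality on the pools.

On core states we have $y_1\le y\le y_{P+1}=y_1+1$. Also $g_q(y)=y_q-1$, so all guards are at most $y_1$. Consider a core state with value $y_q$, where $q\le P+1$. Its other pieces come from phases $q'\le q$, and $w_{q'}(y)=y_{q'}$. A piece from a phase $q'<q$ is at most $y_{q'}+\alpha L=y_{q'+1}\le y_q$. In the tree of phase $q\le P$, the action of $\pi^\circ$ is either an edge to a state retired in that phase or an unmarked exit. Its pieces from that phase therefore equal $y_q$.
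\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For $C$ large, the method makes fewer than $PR$ evaluations. Treat its output $\pi$ as one more query, and add arbitrary queries to complete all phases. By Lemma~\ref{lem:consistent}, the method makes the same queries and returns the same policy when run on the final instance. There $u^\pi\ge\ell_P-12=12P$ by Lemma~\ref{lem:high}, while $u^{\pi^\circ}\le8$. By Lemma~\ref{lem:realize}, the gap at every ordinary state is at least $(12P-8)/(96P)\ge1/24$.
\end{proof}

A kernel that is worst-case when a query is answered remains worst-case in the final instance. The theorem therefore also holds for an oracle that discloses a worst-case kernel of its choice, and with it the Fr\'echet subgradient computed in \cite{LLZ}. It also separates policy evaluation from access to the Bellman operator, for which the bound of \cite{CLY} does not depend on $m$.

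\subsection{Randomized Methods}

When $m$ is much larger than $n^2$ and $H$ is near the threshold, the bound of Theorem~\ref{thm:rand} is far below that of Theorem~\ref{thm:lb}. Its remaining factor $\log m$ cannot be removed.

\begin{theorem}\label{thm:randlb}
Let $n\ge3$, $H\ge4n\log_2m$ and $\epsilon<1/8$. Suppose that a randomized method makes at most $k$ evaluations, and returns an $\epsilon$-optimal policy with probability at least $1/2$ on every $(\mathbf s,\mathbf a)$-rectangular instance. Then $k+1\ge(n-2)\lfloor\log_2m\rfloor/6$.
\end{theorem}

\begin{proof}
Let $l=\lfloor\log_2m\rfloor$ and $M=(n-2)l$. Label the actions by strings in $\{0,1\}^l$, using every string at least once. Draw $z$ uniformly from $\{0,1\}^M$, and give each ordinary state its own block of $l$ consecutive positions. Let $j(s,a)\in\{1,\dots,M\}$ be the first position in the block of $s$ at which $z$ differs from the label of $a$, or $\infty$ if there is none. Apply Lemma~\ref{lem:realize} with $L=1$ and
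\[
F_{s,a}(u)=\max\Big\{\beta^{j(s,a)},\ \max_tu(t)\Big\},\qquad\beta^\infty=0.
\]
By (F2), a policy whose labels agree with $z$ has $u\le0$.

Fix a policy $\pi$ and let $U=\max_tu^\pi(t)$. For a position $j$ in the block of $s$, let $b_j$ be a most likely value of the corresponding label bit under $\pi(s)$. If $z_j\ne b_j$, the actions with $j(s,a)\le j$ have probability at least $1/2$. Then $U\ge\beta(\beta^j+U)/2$, and hence
\begin{equation}\label{eq:U}
U\ge\frac{\beta^{j+1}}{2-\beta}\ge\beta^{j+2}.
\end{equation}
In that case, replacing all constants $\beta^{j'}$ with $j'\ge j+2$ by zero does not change the answer. So the answer is determined by $z_1,\dots,z_{j+1}$.

Strengthen the oracle as follows. At each query it reveals the unseen bits of $z$ in order, and stops one bit after the first disagreement with $(b_j)$, or at the end of $z$. The revealed bits determine the answer, and the other bits remain uniform. Each query reveals at most $3$ bits in expectation. Count the output as query $k+1$. If some bit is still unseen afterwards, then \eqref{eq:U} holds for the output, whose gap is at least
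\[
\tfrac14\beta^{M+2}\ge\tfrac14\big(1-2(M+2)/H\big)\ge\tfrac18.
\]
By Markov's inequality, the probability of success is at most $3(k+1)/M$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The robust state--action value function supports cutting-plane methods, although the robust objective is not convex. For long horizons, these methods determine the deterministic oracle complexity of rectangular robust MDPs up to logarithmic factors. Three questions remain open.

First, our methods compute centerpoints of nonconvex sets, and we do not know how to do this in polynomial time. The fast algorithms for $\ell_\infty$-contractions do not apply directly, because they choose the vectors at which the operator is evaluated.

Second, our randomized bounds match in $m$ but not in $n$, where the exponent lies between $1$ and $4$.

Lastly, Corollary~\ref{cor:exact} still depends on $\log H$. We do not know whether a number of evaluations polynomial in $n$ and $m$ alone suffices for $(\mathbf s,\mathbf a)$-rectangular uncertainty.

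\end{document}
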